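# Lower bounds for a preconditioned limited memory BFGS-type method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limited memory BFGS-type method of Xiao, Wei and Wang corrects each gradient difference by a multiple of the step, computed from function values. We show that this correction can cancel the benefit of an almost perfect preconditioner. Let the basic matrix $A$ have condition number $\chi$, let the Hessian lie everywhere between $(1-\eta)A$ and $(1+\eta)A$ with $0<\eta\le 1/5$, and let the line searches be exact. For fixed memory and small $\eta$, the standard L-BFGS method halves the error at every iteration, whatever $\chi$ is. For the modified method, with any memory $m\ge2$, any dimension $n\ge3$ and all sufficiently large $\chi$, we construct smooth functions on which halving the error takes $\Omega(\eta^2\chi)$ iterations. For fixed $m$ this order is sharp when $m=2$ or $n=3$. When $m=1$ or $n=2$, the worst case is only $\Theta(1+\log\chi/\log(1/\eta))$.

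*Keywords:* Unconstrained optimization; Limited memory BFGS method; Modified quasi-Newton equation; Preconditioning; Worst-case convergence rate

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $n\ge 2$ and $f$ is twice continuously differentiable and uniformly convex. We write $f_k$ and $g_k$ for the value and gradient at an iterate $x_k$, $G(x)$ for the Hessian, and $f^*=f(x^*)$ for the minimum.

The limited memory BFGS (L-BFGS) method (see [1,2]) builds its Hessian approximation from a basic matrix $A$ and the last $m$ steps. The basic matrix acts as a preconditioner. Since the method is invariant under linear changes of variables, its speed depends on how well $A$ approximates the Hessian, and the condition number of $A$ itself plays no role. For the full BFGS method, explicit affine invariant rates were recently given by Jin and Mokhtari [3].

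Several authors have modified the quasi-Newton equation so that it also uses function values (e.g. [4–6]). The update of Wei, Li and Qi [6] converges superlinearly under suitable conditions (see [7]). Xiao, Wei and Wang [8] carried it over to limited memory. Their Theorem 4.1 states that, for uniformly convex $f$ and any positive definite basic matrix, there is a $\gamma<1$ with

$$f_k-f^*\le\gamma^k(f_0-f^*).\tag{1.2}$$

This leaves open how far a good basic matrix can reduce $\gamma$. We study the most favourable situation, in which

$$(1-\eta)A\preceq G(x)\preceq(1+\eta)A\quad\text{for all }x,\qquad 0<\eta\le\tfrac15,\tag{1.3}$$

and the line searches are exact. Let $N=N(m,n,\eta,\chi)$ be the least integer such that the method of [8] satisfies $f_{k+N}-f^*\le\frac12(f_k-f^*)$ for all $k$, all starting points, all $A$ of condition number at most $\chi$, and all $f$ obeying (1.3). With absolute constants $c,C>0$, we prove the following.

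- If $m=1$ or $n=2$, then $N$ is of exact order $1+\log\chi/\log(1/\eta)$ (Theorems 4.1 and 5.1).
- If $m\ge2$ and $n\ge3$, then $N\ge c\eta^2\chi$ for all $\chi\ge\chi_0(m,\eta)$. For these $\chi$, any $\gamma$ that is valid in (1.2) for the whole class is at least $1-C/(\eta^2\chi)$ (Theorem 5.2).
- If $\min\{m,n-1\}=2$, then $N\le Cm^3(1+\eta^2\chi)$ (Theorem 4.2).

Steepest descent with no preconditioner halves the error in $O(\chi)$ iterations on this class. Thus, for $m\ge2$ and $n\ge3$, an arbitrarily small fixed departure from a quadratic removes the whole gain of the preconditioner, as far as the order in $\chi$ is concerned. For $n\ge 3$, storing a second pair raises the worst case from logarithmic to linear in $\chi$. The runs in Theorem 5.2 also obey the line search rule of [8], including its preference for the unit step, whenever the Armijo parameter is at most $1/3$.

The lack of invariance of a correction along the step is elementary, and the family of Zhang and Xu [5] contains invariant alternatives. We know of no earlier bound on its cost. The existing negative results closest to ours concern the unmodified update, on nonconvex functions [9,10], nonsmooth functions [11], or smooth convex functions with the identity as basic matrix [12]. From Dai [9] and Mascarenhas [10] we take the idea of prescribing iterates that repeat up to a linear map and then interpolating a function. Liu, Li and Wen [13] realize a prescribed BFGS run on a nearly quadratic function by means of disjoint bumps, as we do; their run is superlinearly convergent.

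The rest of the paper is arranged as follows. Section 2 recalls the modified update and Section 3 states the algorithm. The upper bounds are proved in Section 4 and the examples are constructed in Section 5. We use $\|\cdot\|$ for the Euclidean norm, and put $\|x\|_A=(x^{\mathrm T}Ax)^{1/2}$ and $\|g\|_*=(g^{\mathrm T}A^{-1}g)^{1/2}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2. Modified BFGS update

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Wei, Li and Qi (see [6]) replace $y_k$ by

$$y_k^*=y_k+\lambda_ks_k,\qquad \lambda_k\|s_k\|^2=2(f_k-f_{k+1})+(g_k+g_{k+1})^{\mathrm T}s_k.\tag{2.1}$$

Put $a_k=-g_k^{\mathrm T}s_k$ and $b_k=s_k^{\mathrm T}y_k^*$. Integration by parts gives

$$\lambda_k\|s_k\|^2=\int_0^1(2t-1)\,s_k^{\mathrm T}G(x_k+ts_k)s_k\,dt,\qquad b_k=\int_0^12t\,s_k^{\mathrm T}G(x_k+ts_k)s_k\,dt.\tag{2.2}$$

In particular $b_k>0$, and the correction vanishes on quadratics. The inverse update with the pair $(s_k,y_k^*)$ is

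$$H\ \mapsto\ V_k^{\mathrm T}HV_k+\frac{s_ks_k^{\mathrm T}}{b_k},\qquad V_k=I-\frac{y_k^*s_k^{\mathrm T}}{b_k}.\tag{2.3}$$

The new matrix is positive definite and maps $y_k^*$ to $s_k$. Its inverse is at most $H^{-1}+y_k^*y_k^{*\mathrm T}/b_k$. The update is unchanged if $s_k$ and $y_k^*$ are multiplied by the same nonzero number.

## 3. Preconditioned limited memory BFGS-type method

We analyse the method of [8] with basic matrix $B_0=A$ and exact line searches.

**Algorithm 3.1.** **Step 0.** Choose $x_0$, a positive definite matrix $A$ and an integer $m\ge1$. Put $H_0=A^{-1}$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

**Step 2.** Let $\alpha_k$ minimize $f(x_k+\alpha d_k)$, and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Form $H_{k+1}$ from $H_0$ by applying (2.3) with the last $\min\{k+1,m\}$ pairs, oldest first. Increase $k$ by one and return to Step 1.

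If the algorithm stops, we take all later iterates equal to $x^*$. Since $H_{k+1}y_k^*=s_k$, every run satisfies

$$g_{k+1}^{\mathrm T}s_k=0,\qquad y_k^{*\mathrm T}s_{k+1}=0.\tag{3.1}$$

In [8] the steplength may be any number with

$$f_{k+1}\le f_k+\delta\alpha_kg_k^{\mathrm T}d_k,\qquad g_{k+1}^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k,\tag{3.2}$$

except that $\alpha_k=1$ must be taken when it is admissible. Here $0<\delta<1/2$ and $\delta<\sigma<1$. Our main example will respect this rule as well.

## 4. Convergence analysis

In this section we bound $N$ from above, under the following assumptions.

**Assumption 4.1.** The function $f$ is twice continuously differentiable and satisfies (1.3).

**Assumption 4.2.** The basic matrix satisfies $\chi^{-1}I\preceq A\preceq I$.

Multiplying $f$ and $A$ by the same positive constant does not change the iterates, so Assumption 4.2 only restricts the condition number. Define

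$$\mu_k=\frac{\|s_k\|}{\|s_k\|_A}\in[1,\sqrt\chi],\qquad \cos\theta_k=\frac{a_k}{\|g_k\|_*\|s_k\|_A}.$$

By (1.3) and (2.2),

$$\|y_k-As_k\|_*\le\eta\|s_k\|_A,\qquad|\lambda_k|\le\frac{\eta}{2\mu_k^2},\qquad\big|b_k-\|s_k\|_A^2\big|\le\eta\|s_k\|_A^2.\tag{4.1}$$

The exact line search and the inequality $\|g_k\|_*^2\ge2(1-\eta)(f_k-f^*)$ give

$$f_k-f_{k+1}\ge\frac{\|g_k\|_*^2\cos^2\theta_k}{2(1+\eta)}\ge\frac23\cos^2\theta_k\,(f_k-f^*).\tag{4.2}$$

In particular, a step with $\sin\theta_k\le1/2$ halves the error.

**Remark 4.1.** For the standard L-BFGS method we may take $A=I$, by invariance. Then $\|y_k-s_k\|\le\eta\|s_k\|$, and one update changes $\|H-I\|$ to at most $(1+C\eta)\|H-I\|+C\eta$. Hence $\|H_k-I\|\le(1+C\eta)^m-1$. If $\eta\le c/m$, this is at most $1/2$, and every iteration halves the error. The same argument applies if the correction in (2.1) is replaced by $\lambda_k\|s_k\|^2As_k/\|s_k\|_A^2$.

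**Theorem 4.1.** *If $m=1$ or $n=2$, then $N\le2+\log\chi/\log(1/\eta)$.*

**Proof.** In both cases $s_{k+1}$ lies in the span of the $A$-orthogonal vectors $s_k$ and $A^{-1}g_{k+1}$. Therefore, by (3.1) and (4.1),

$$\sin\theta_{k+1}=\frac{|s_k^{\mathrm T}As_{k+1}|}{\|s_k\|_A\|s_{k+1}\|_A}=\frac{|(y_k-As_k+\lambda_ks_k)^{\mathrm T}s_{k+1}|}{\|s_k\|_A\|s_{k+1}\|_A}\le\eta+\frac\eta2\,\frac{\mu_{k+1}}{\mu_k}.$$

If step $k+1$ does not halve the error, it follows that $\mu_{k+1}/\mu_k>(1-2\eta)/\eta\ge\eta^{-1/2}$. If this happens at steps $k+1,\dots,k+l$, then $\eta^{-l}<\chi$. The bound follows. $\square$

**Theorem 4.2.** *If $\min\{m,n-1\}=2$, then $N\le Cm^3(1+\eta^2\chi)$.*

**Proof.** Put $M=1+\eta\sqrt\chi$. By (4.2), it suffices to show that each block of steps $l,\dots,l+m-1$ with $l\ge1$ contains a step whose cosine is at least $c/(mM)$.

Choose $k\in\{l+1,\dots,l+m-1\}$ with $\mu_{k-1}\ge\mu_{k-2}$, if there is one. Otherwise take $k=l+m-1$, so that $\mu_{k-m}>\dots>\mu_{k-1}$. Put

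$$M_i=1+\eta\sqrt\chi/\mu_i\le M,\qquad T=1+\eta\mu_{k-2}/\mu_{k-1}.$$

Expanding the product shows that $TM_{k-2}\le3M$. In the first case $T\le2$, and in the second $M_i\le M_{k-2}$ for $k-m\le i\le k-3$. In either case

$$T\Big(1+\sum_{i=\max\{0,k-m\}}^{k-3}M_i^2\Big)\le CmM^2.\tag{4.3}$$

We may assume that $\cos\theta_{k-1}\le c_0/M$, where $c_0$ is a small absolute constant. Since $(1-\eta)\|s_{k-1}\|_A^2\le a_{k-1}$, we have $\|y_{k-1}\|_*\le\frac32\cos\theta_{k-1}\|g_{k-1}\|_*$. Hence $\|y_{k-1}\|_*\le3c_0\|g_k\|_*/M$. Moreover $s_{k-2}^{\mathrm T}g_k=s_{k-2}^{\mathrm T}y_{k-1}$. After scaling $g_k$ and the stored pairs so that $\|g_k\|_*=\|s_i\|_A=1$, we obtain

$$|s_{k-2}^{\mathrm T}g_k|\le3c_0/M.\tag{4.4}$$

Let $W=V_{k-2}V_{k-1}$ and $\tilde s=V_{k-1}^{\mathrm T}s_{k-2}$. By (4.1), $\|y_i^*\|_*\le CM_i$ and $\|\tilde s\|_A\le CT$. Thus $W^{\mathrm T}=V_{k-1}^{\mathrm T}-\tilde sy_{k-2}^{*\mathrm T}/b_{k-2}$ has norm at most $CM$ with respect to $\|\cdot\|_A$. By (4.4), the vector $v=Wg_k=V_{k-2}g_k$ satisfies $\|v\|_*\ge1/2$ if $c_0$ is small.

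Let $\tilde H$ be the matrix reached before the last two updates, and put $E=v^{\mathrm T}\tilde Hv$. Then

$$H_kg_k=W^{\mathrm T}\tilde Hv+\frac{s_{k-2}^{\mathrm T}g_k}{b_{k-2}}\,\tilde s,\qquad g_k^{\mathrm T}H_kg_k\ge E.$$

Since $\tilde H^{-1}\preceq A+\sum y_i^*y_i^{*\mathrm T}/b_i$, with the sum taken as in (4.3), we have $T/E\le CmM^2$.

We also have $\|W^{\mathrm T}\tilde Hv\|_A\le CME$. For $m=2$ this follows from $\tilde H=A^{-1}$. For $n=3$, (3.1) shows that $W^{\mathrm T}$ annihilates the independent vectors $s_{k-2}$ and $s_{k-1}$, so $W$ has rank one. Every $Wg$ is then a multiple of $v$, with coefficient at most $CM\|g\|_*$ in absolute value, which gives the same bound. Therefore

$$\frac1{\cos\theta_k}=\frac{\|H_kg_k\|_A}{g_k^{\mathrm T}H_kg_k}\le CM+\frac{CT}{ME}\le CmM.\qquad\square$$

## 5. Worst-case examples

Throughout this section $\varepsilon=1/\chi$ and $r=C_1/\eta$, where $C_1$ is a sufficiently large absolute constant. An example extends to higher dimensions if we add $\frac12x_i^2$ for each new coordinate, extend $A$ by the identity, and start the new coordinates at zero.

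We use the following device. Fix a smooth function $\Phi$ that equals $1$ on $[0,1/3]$ and is supported in $[0,1/2)$. For an affine function $\Lambda$, we call $\Lambda(x)\Phi(\|x-\bar x\|_A/R)$ a *bump of size $R$ at $\bar x$*. By the product rule,

$$|\Lambda(\bar x)|\le\frac{CR^2}r,\quad\|\nabla\Lambda\|_*\le\frac{CR}r\quad\Longrightarrow\quad\text{the Hessian of the bump lies between }\pm\frac{C}{r}A.\tag{5.1}$$

### 5.1. Memory one or dimension two

**Theorem 5.1.** *For all $m\ge1$ and $n\ge2$, we have $N\ge c\,(1+\log\chi/\log(1/\eta))$.*

**Proof.** Let $K$ be the largest integer with $\varepsilon r^{2K}\le1/8$. We may assume $K\ge1$, and it suffices to show $N>K$. Take $A=\mathrm{diag}(\varepsilon,1)$ and $x_1=(1/\varepsilon,1)$. For $1\le k\le K$, let $x_{k+1}$ minimize $\|x\|_A$ on the line through $x_k$ with direction $(-r^k,1)$. Then

$$x_k=\zeta_k(1/\varepsilon,\,r^{k-1}),\qquad\zeta_{k+1}=\zeta_k\frac{1+\varepsilon r^{2k-1}}{1+\varepsilon r^{2k}},\qquad\tfrac34\le\zeta_k\le1.$$

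Put $g_k=Ax_k$ for $k\ge1$. With $L=r/\sqrt\varepsilon$, put $s_0=L(-1,1)$, $x_0=x_1-s_0$ and $g_0=-As_0$.

Define $\lambda_k=-y_k^{\mathrm T}s_{k+1}/s_k^{\mathrm T}s_{k+1}$ for $k<K$, and $\lambda_K=0$. Then $|\lambda_0|\le2/r$. For $1\le k<K$ we have $\lambda_k=-(1+\varepsilon r^{2k+1})/(1+r^{2k+1})$, and so $|\lambda_k|\|s_k\|^2\le4r^{2k-1}$.

Put $f_1=\frac12\|x_1\|_A^2$ and determine the other values from (2.1). The numbers $\varphi_k=f_k-\frac12\|x_k\|_A^2$ satisfy $\varphi_k-\varphi_{k+1}=\frac12\lambda_k\|s_k\|^2$. Hence $|\varphi_0|\le2L^2/r$ and $|\varphi_{k+1}|\le4r^{2k-1}$. Also $\|g_0-Ax_0\|_*=\|x_1\|_A\le2L/r$.

All values and gradients are therefore attained if we add to $\frac12\|x\|_A^2$ a bump of size $L$ at $x_0$ and bumps of size $r^k$ at $x_{k+1}$, $1\le k\le K$. Their supports are disjoint and avoid $0$ and $x_1$. By (5.1), the resulting $f$ satisfies (1.3), and $f^*=0$. In the plane, (3.1) determines each search line after the first, so Algorithm 3.1 generates these points. Finally, $f_{K+1}\ge9/(32\varepsilon)>f_1/2$. $\square$

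### 5.2. Larger memory and dimension

The slow phase above must end, because $\mu_k$ keeps growing. With a second stored pair and a third variable, $\mu_k$ can be brought back down at every other step.

**Theorem 5.2.** *Let $m\ge2$, $n\ge3$ and $0<\eta\le1/5$. There is a number $\chi_0(m,\eta)$ with the following property. For every $\chi\ge\chi_0$ and every integer $K\ge1$, there exist a diagonal matrix $A$ of condition number $\chi$, a $C^\infty$ function $f$ satisfying (1.3) with $G(x^*)=A$, and a point $x_0$, such that Algorithm 3.1 gives*

$$f_k-f^*\ge c\eta^2\Big(1-\frac C{\eta^2\chi}\Big)^k(f_0-f^*)>0,\qquad0\le k\le K.\tag{5.2}$$

*If $\delta\le(1-\eta)/(2+2\eta)$, these $K$ steps also obey the line search rule of [8]. Moreover, $N\ge c\eta^2\chi$ for $\chi\ge\chi_0$.*

We first reduce the condition that $s_k$ is the algorithm's step to one scalar equation. For vectors in $\mathbf R^3$ and $k\ge2$, define

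$$\nu_k=s_{k-2}\times s_{k-1},\qquad D_k=\nu_k^{\mathrm T}s_k,\qquad\omega_k=\frac{y_{k-2}^{*\mathrm T}s_k}{b_{k-2}},\qquad\tau_k=-\frac{g_k^{\mathrm T}s_{k-2}}{a_k}.$$

With $i=\max\{0,k-m\}$, put

$$\psi_k=\|\nu_{i+2}\|_*^2\prod_{l=i+2}^{k-1}\omega_l^2+\sum_{l=i+2}^{k-1}\frac{D_l^2}{b_{l-2}}\prod_{l'=l+1}^{k-1}\omega_{l'}^2.\tag{5.3}$$

**Lemma 5.1.** *Let $m\ge2$. Let $s_l,g_l,y_l^*\in\mathbf R^3$ satisfy (3.1), with $a_l>0$, $b_l>0$ and $D_l\ne0$ for all $l$. Suppose that $k\ge2$, $\omega_k\tau_k<1$ and*

$$\tau_kD_k^2=b_{k-2}\,\omega_k\psi_k(1-\omega_k\tau_k).\tag{5.4}$$

*Then the matrix $H_k$ of Step 3 satisfies $s_k=-\alpha_kH_kg_k$, where*

$$\alpha_k=\frac{D_k^2}{a_k\psi_k(1-\omega_k\tau_k)}>0.\tag{5.5}$$

**Proof.** Let $H^{(l)}$ be obtained from $A^{-1}$ by updating with the pairs $i,\dots,l-1$. The vector $V_{l-2}\nu_{l+1}=\nu_{l+1}-D_ly_{l-2}^*/b_{l-2}$ is orthogonal to $s_{l-2}$ and $s_{l-1}$, and its inner product with $s_l$ is $-\omega_lD_l$. It therefore equals $-\omega_l\nu_l$, and

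$$\nu_{l+1}^{\mathrm T}H^{(l-1)}\nu_{l+1}=\omega_l^2\,\nu_l^{\mathrm T}H^{(l-2)}\nu_l+D_l^2/b_{l-2}.$$

An update with pair $l$ leaves $v^{\mathrm T}Hv'$ unchanged when $v,v'\perp s_l$. Hence $\psi_k=\nu_k^{\mathrm T}H^{(k-2)}\nu_k=\nu_k^{\mathrm T}H^{(k-1)}\nu_k$. Testing against $s_{k-2},s_{k-1},s_k$ shows that

$$-g_k=\frac{a_k\tau_k}{b_{k-2}}\,y_{k-2}^*+\frac{a_k(1-\omega_k\tau_k)}{D_k}\,\nu_k.$$

Now use $H_ky_{k-1}^*=s_{k-1}$ and $H^{(k-1)}y_{k-2}^*=s_{k-2}$. The inner products of $-H_kg_k$ with the basis $y_{k-1}^*,y_{k-2}^*,\nu_k$ are

$$0,\qquad a_k\tau_k,\qquad a_k\psi_k(1-\omega_k\tau_k)/D_k.$$

Those of $s_k$ are $0$, $b_{k-2}\omega_k$ and $D_k$. By (5.4), the second triple is $\alpha_k$ times the first. $\square$

**Proof of Theorem 5.2.** Take $n=3$, $A=\mathrm{diag}(\varepsilon,1,1)$ and $e=(1,0,0)^{\mathrm T}$. Write $x=ze+w$ with $w\perp e$, and call $w$ the horizontal part of $x$. Let $Q$ be the rotation through $\pi/2$ about $e$, and let $u_j=Q^j(0,1,0)^{\mathrm T}$, so that $u_{j+2}=-u_j$. Put $J=\lfloor m/2\rfloor$ and $k_0=2J+3$.

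From index $k_0$ on, the iterates will wind around the $z$-axis along a square, taking two steps on each side. The earlier steps fill the memory. We first describe the limit $\varepsilon=0$, then perturb it, and finally interpolate a function.

*Part 1. The limit configuration.* For $j\ge0$ put

$$\begin{aligned}\bar g_{2j}&=e+r_{j-1}u_{j-1}-r_{j-2}u_j,&\bar s_{2j}&=\ell_j(u_j-e),\\ \bar g_{2j+1}&=e+r_{j-1}u_{j-1}+u_j,&\bar s_{2j+1}&=(r_j-1)(u_j-r_je).\end{aligned}\tag{5.6}$$

Here $r_{-2}=0$, $\ell_0=1$, $r_j=r$ for $j\ge J$, $\ell_{J+1}=4r$, and $\ell_j=\ell$ for $j\ge J+2$. The numbers $r_{-1},\dots,r_{J-1}>1$ and $\ell_1,\dots,\ell_J,\ell>0$ are parameters.

For this configuration and its perturbations we define

$$\lambda_k=-y_k^{\mathrm T}s_{k+1}/s_k^{\mathrm T}s_{k+1},\qquad y_k^*=y_k+\lambda_ks_k,\tag{5.7}$$

so that the second relation in (3.1) holds. Agreement with (2.1) will be imposed as an equation. With

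$$\beta_j=\frac{r_{j-2}+1}{\ell_j(r_j^2-1)},$$

direct calculation from (5.6) gives

$$\begin{gathered}\lambda_{2j}=-\frac{r_{j-2}+1}{\ell_j(r_j+1)},\quad y_{2j}^*=\frac{r_{j-2}+1}{r_j+1}(e+r_ju_j),\quad\lambda_{2j+1}=0,\quad y_{2j+1}^*=(r_j-1)u_j,\\ a_{2j}=\ell_j(r_{j-2}+1),\qquad b_{2j}=\beta_j\ell_j^2(r_j-1)^2,\qquad a_{2j+1}=b_{2j+1}=(r_j-1)^2.\end{gathered}\tag{5.8}$$

For $j\ge1$ it also gives

$$\begin{gathered}\nu_{2j}=\pm\ell_{j-1}(r_{j-1}-1)^2u_j,\qquad e^{\mathrm T}\nu_{2j+1}\ne0,\\ |D_{2j}|=\ell_j\|\nu_{2j}\|,\qquad|D_{2j+1}|=(r_{j-1}-1)\|\nu_{2j+2}\|,\\ \omega_{2j}=-\frac{\ell_j}{\ell_{j-1}(r_{j-1}-1)},\qquad\omega_{2j}\tau_{2j}=\frac1{r_{j-2}+1},\qquad\omega_{2j+1}=\tau_{2j+1}=0.\end{gathered}\tag{5.9}$$

For $k=2j$, equations (5.4) and (5.5) therefore become

$$\beta_{j-1}r_{j-2}\,\psi_k=\|\nu_k\|^2,\qquad\alpha_k=\frac{\ell_j\|\nu_k\|^2}{r_{j-2}\psi_k}.\tag{5.10}$$

We choose the base values of the parameters by

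$$\beta_{j-1}r_{j-2}=1,\quad\ell_j=r_{j-2}\quad(1\le j\le J),\qquad\ell=\frac{r^2-1}{r-3}.\tag{5.11}$$

Given $r_{-1}\ge3$, these equations determine $r_0,\ell_1,r_1,\ell_2,\dots$ in turn, and $1+r_{j-2}\le r_{j-1}^2\le1+2r_{j-2}$ for $1\le j\le J$. Thus $r_{J-1}\le3$ when $r_{-1}=3$, and $r_{J-1}\to\infty$ as $r_{-1}\to\infty$. By continuity we can fix $r_{-1}$ so that $r_{J-1}=4r$. Since $r$ is large, the base values satisfy

$$r_{j-1}\ge4r_j\quad(0\le j\le J),\qquad\beta_j\le2/r_j^2\quad(j\ge0).\tag{5.12}$$

*Part 2. The perturbed configuration.* Let $t$ be a small parameter and put

$$P=\lfloor3(m-1)/2\rfloor,\qquad\varepsilon=t^{2P},\qquad\Delta=\ell+r(r-1),\qquad\rho=\sqrt{1-\varepsilon\Delta}.$$

Let $\iota=1$ if $m$ is even and $\iota=2$ if $m$ is odd. All limits below are taken as $t\to0$, with $m$ and $r$ fixed.

The unknowns are $r_0,\dots,r_{J-1}$, $\ell_1,\dots,\ell_J$, $\ell$, and the following numbers:

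- $p_k$ and $\xi_k>0$ for $k\ge1$, and $q_k$ for odd $k$. These sequences have period two for $k\ge k_0$. We fix $p_{k_0+1}=0$, and put $q_k=0$ for even $k$.
- $\kappa_k$ for odd $k\le m-2$. For larger odd $k$ we put $\kappa_k=1$.

There are finitely many unknowns. For $k\ge1$ and $j=\lfloor k/2\rfloor$, put

$$g_k=\rho^k(\bar g_k+\varepsilon p_ke+q_ku_{j-1}).$$

Define the odd steps, and then the even steps with $k\ge2$, by the linear equations

$$\begin{array}{llll}k\text{ odd}:&g_{k+1}^{\mathrm T}s_k=0,&u_j^{\mathrm T}s_k=\rho^k(r_j-1),&g_{k+2}^{\mathrm T}s_k=-\rho^{2k}t\kappa_k,\\[2pt] k\text{ even}:&g_{k+1}^{\mathrm T}s_k=0,&u_j^{\mathrm T}s_k=\rho^k\ell_j,&e^{\mathrm T}(s_k\times s_{k+1})=\rho^{2k}t^\iota\xi_k.\end{array}\tag{5.13}$$

At $t=0$, $q=0$, these systems are nonsingular and have the solutions $\bar s_k$. Each step is defined from later gradients and steps only. Hence

$$g_{k+2}=\rho^2Qg_k,\qquad s_{k+2}=\rho^2Qs_k\qquad(k\ge k_0).\tag{5.14}$$

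For $t>0$ and $k\ge1$ put

$$x_k=z_ke+w_k=-\sum_{l\ge k}s_l,\qquad\zeta_k=\varepsilon z_k,\qquad f_k=\tfrac12g_k^{\mathrm T}x_k.$$

For $k\ge k_0$ we have $x_k=-(I-\rho^2Q)^{-1}(s_k+s_{k+1})$. It follows that all $w_k$ and $\zeta_k$ extend smoothly to $t=0$, and that $\zeta_k=1$ at $t=0$, $q=0$.

For the first step put $L=r/\sqrt\varepsilon$ and

$$s_0=\frac L{r_0-1}\Big(s_1+\frac{a_1}{\|g_1\|_*^2}A^{-1}g_1\Big),\qquad x_0=x_1-s_0,\qquad g_0=-As_0.\tag{5.15}$$

Define $f_0$ so that (2.1) holds for $k=0$. Then $g_1^{\mathrm T}s_0=0$ and $s_0=-H_0g_0$. Applying $V_0^{\mathrm T}$ to the first formula in (5.15) gives $s_1=-\alpha_1H_1g_1$ with $\alpha_1=a_1/\|g_1\|_*^2$.

The pair $(s_0/L,y_0/L)$ extends smoothly to $t=0$. At $t=0$, $q=0$, it equals $(u_0-e,u_0)$, in agreement with (5.6). We use this rescaled pair in (5.3)–(5.5), which does not affect $H_k$.

It remains to solve

$$\begin{array}{lll}\text{(a)}&\omega_{k+2}=t^3\xi_k,&k\text{ odd},\ 1\le k\le k_0,\\ \text{(b)}&\lambda_k\|s_k\|^2=-a_k-y_k^{\mathrm T}x_k,&1\le k\le k_0+1,\\ \text{(c)}&\text{equation (5.4)},&2\le k\le m+k_0+1,\\ \text{(d)}&\alpha_k=1\text{ in (5.5)},&k\text{ even},\ 2\le k\le m.\end{array}$$

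Equation (b) is (2.1) for our values $f_k$. By (5.14), and because $Q$ commutes with $A$, equations (a)–(c) then hold for all larger $k$ too.

*Part 3. Solution of the equations.* We first make the system smooth at $t=0$. Equation (b) is already smooth, since $e^{\mathrm T}y_k$ is $\varepsilon$ times a smooth function. In (c) and (d), replace every $\omega_l$ with $l$ odd by $t^3\xi_{l-2}$, which (a) permits.

Split (5.3) as $\psi_k=\psi_k'+\psi_k''$, where

$$\psi_k''=\varepsilon^{-1}(e^{\mathrm T}\nu_{i+2})^2\prod_{l=i+2}^{k-1}\omega_l^2.$$

The part $\psi_k'$ is smooth. For even $k$, (5.8) and (5.9) show that $\psi_k'=\|\nu_k\|^2$ at $t=0$, $q=0$. Indeed, either $k=i+2$, or only the term $D_{k-1}^2/b_{k-3}$ survives.

If $k\le m$, then $i=0$. By (5.15), $\nu_2\perp A^{-1}g_1$, so $e^{\mathrm T}\nu_2$ is $\varepsilon$ times a smooth function. Thus $\psi_k''$ is smooth and vanishes at $t=0$.

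If $k>m$, then $i=k-m$. By (5.9) and (5.13), $(e^{\mathrm T}\nu_{i+2})\prod\omega_l$ is the product of a smooth nonvanishing factor, a monomial in the $\xi_l$, and a power of $t$. The exponent of $t$ is as follows.

| | $k$ even | $k$ odd |
|---|---|---|
| $m$ even | $1+\frac32(m-2)=P$ | $\frac32(m-2)=P-1$ |
| $m$ odd | $\frac32(m-1)=P$ | $2+\frac32(m-3)=P-1$ |

Hence $\psi_k''$ is smooth for even $k$, and $t^2\psi_k''$ is smooth for odd $k$. For odd $k$ we also have $\tau_k=\rho^{2k-4}t\kappa_{k-2}/a_k$, and we divide (c) by $t$. The whole system is now smooth near $t=0$.

We solve it at $t=0$ in five blocks.

(i) *Equations (a), for $q$.* Let $j\ge1$. At $t=0$, the step $s_{2j+1}$ is orthogonal to $y_{2j+2}=(r_{j-1}+1)u_{j+1}+q_{2j+3}u_j$. Its horizontal part, and by (5.13) that of $s_{2j}$, is therefore parallel to $u_j+q_{2j+3}u_{j-1}/(r_{j-1}+1)$. Also $y_{2j-1}=(r_{j-1}-1)u_{j-1}+q_{2j-1}u_j$. By (5.7), $\omega_{2j+1}$ equals

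$$q_{2j-1}+\frac{r_{j-1}-1}{r_{j-1}+1}\,q_{2j+3}$$

times a smooth factor whose value at $q=0$ is $-(r_j-1)^2/b_{2j-1}\ne0$. Thus $q=0$ solves (a), whatever the other unknowns are. The Jacobian with respect to $q$ is strictly diagonally dominant. In the remaining blocks $q=0$, so Part 1 applies.

(ii) *Equations (c) and (d) for even $k\le m$.* By (5.10), these reduce to the first two equations in (5.11). In the order $r_0,\ell_1,r_1,\ell_2,\dots$, their Jacobian is triangular with nonzero diagonal.

(iii) *Equations (b), for $\ell$ and $p$.* They read

$$p_{k+1}-p_k=\Delta/2-a_k-y_k^{\mathrm T}w_k-\lambda_k\|s_k\|^2.$$

For $2j>k_0$ we have $w_{2j}=R(u_{j-1}-u_j)$, where $R=(\ell+r-1)/2$. Adding the equations for $k_0$ and $k_0+1$ gives

$$\begin{aligned}0&=\Delta-\ell(r+1)-(r-1)^2+(r+1)R-(r-1)(\ell-R)+2\ell\\&=r^2-1-(r-3)\ell.\end{aligned}$$

This determines $\ell$ as in (5.11). The remaining equations determine $p_{k_0},\dots,p_1$ in turn. The Jacobian is nonsingular.

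(iv) *Equations (c) for odd $k\le m$.* They read $\kappa_{k-2}D_k^2/a_k=0$ and give $\kappa_{k-2}=0$.

(v) *Equations (c) for $k=m+i$, $1\le i\le k_0+1$.* For odd $k$ the equation is

$$b_{k-2}\,\xi_{k-2}\,(t^2\psi_k'')\big|_{t=0}=D_k^2/a_k.$$

For $k=2j$ it is

$$\psi_k''=\|\nu_k\|^2\Big(\frac1{\beta_{j-1}r_{j-2}}-1\Big).$$

The last right-hand side is positive, because $j>J$ and so $\beta_{j-1}r_{j-2}\le8/r$.

Each equation thus sets a monomial in the $\xi_l$ equal to a positive number that does not depend on $\xi$. This monomial contains $\xi_i$ to a positive power. The factor comes from $e^{\mathrm T}\nu_{i+2}$ if $i$ is even, and from $\omega_{i+2}$ if $i$ is odd. Its other factors are positive powers of $\xi_l$ with $l>i$ and $l$ odd. In the variables $\log\xi_l$ the system is therefore linear and triangular with positive diagonal, in the order $\xi_{k_0},\xi_{k_0+1},\xi_{k_0-1},\dots,\xi_1$.

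The full Jacobian at this solution is block triangular with nonsingular diagonal blocks. By the implicit function theorem, (a)–(d) have a solution for all small $t>0$, and it tends to the one just found.

The conditions $a_k,b_k>0$, $D_k\ne0$ and $\omega_k\tau_k<1$ hold in the limit. By (5.14) only finitely many of them are distinct, so they persist for small $t$. Lemma 5.1 and (5.15) now give $s_k=-\alpha_kH_kg_k$ with $\alpha_k>0$ for every $k$.

*Part 4. The objective function.* For $k\ge1$, let $\hat g_k$ be the horizontal part of $g_k$, and put

$$v_k=\frac{w_k}{\zeta_k},\qquad\pi_k=\frac{\hat g_k-w_k}{\zeta_k},\qquad h_k=\frac{f_k-\frac12\|x_k\|_A^2}{\zeta_k^2}=\frac{f_k}{\zeta_k^2}-\frac1{2\varepsilon}-\frac{\|v_k\|^2}2.$$

These data have period eight for $k\ge k_0$. We seek a smooth compactly supported function $h$ on the horizontal plane with

$$h(v_k)=h_k-h_{k_0},\qquad\nabla h(v_k)=\pi_k,\qquad\|\nabla^2h\|\le C/r.\tag{5.16}$$

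We have $2\varepsilon f_k\to1$, and so $\varepsilon h_k\to0$. Since $\zeta_{k+1}-\zeta_k=\varepsilon e^{\mathrm T}s_k$, it also follows that

$$\frac{f_{k+1}}{\zeta_{k+1}^2}-\frac{f_k}{\zeta_k^2}=f_{k+1}-f_k-e^{\mathrm T}s_k+o(1).$$

Together with (2.1), this gives

$$h_{k+1}-h_k=\tfrac12(\pi_k+\pi_{k+1})^{\mathrm T}s_k-\tfrac12\lambda_k\|s_k\|^2+o(1).\tag{5.17}$$

Thus the data in (5.16) converge. We first interpolate their limits.

In the limit, $\pi_{2j+2}=\pi_{2j+1}$ for all $j\ge0$, and $\pi_{2j}=(r-R)(u_{j-1}-u_j)$ for $2j>k_0$, where $|r-R|\le2$. Moreover $\pi_{2j+1}-\pi_{2j}=u_j$ for $1\le j\le J+1$. Partial sums of the $u_j$ are bounded, so $\|\pi_k\|\le C$ for all $k$. From (5.8), (5.12) and (5.17), summing a geometric series, we obtain

$$|h_k-h_{k_0}|\le Cr_{j-1}^2/r\qquad(k=2j+1,\,2j+2;\ j\ge0).$$

Since $\lambda_{2j+1}=0$, the data at $v_{2j+1}$ and $v_{2j+2}$ are those of a single affine function. For $0\le j\le J$, both points lie within $r_{j-1}/4+C$ of $r_{j-1}u_{j-1}$. One planar bump of size $r_{j-1}$ with that centre interpolates them. The remaining eight points lie within $C$ of the points $ru_j$ and $r(u_{j-1}+u_j)$, and we use a bump of size $r$ at each of these.

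By (5.12) all supports are disjoint, so (5.1) gives (5.16) for the limit data. These data sit at finitely many distinct points. For small $t$, a correction with fixed compact support and $C^2$ norm $o(1)$ therefore gives (5.16) for the actual data.

With $\zeta=\varepsilon z>0$, put

$$\varphi(x)=\zeta^2\big(h_{k_0}+h(w/\zeta)\big).$$

The function $\frac12\|x\|_A^2+\varphi(x)$ has value $f_k$ and horizontal gradient $\hat g_k$ at every $x_k$ with $k\ge1$. It is homogeneous of degree two and $g_k^{\mathrm T}x_k=2f_k$. By Euler's identity, its full gradient at $x_k$ is $g_k$.

Fix a smooth $\Psi:\mathbf R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Choose $\zeta_*>0$ with $2\zeta_*<\zeta_k$ for $1\le k\le K$, and put

$$F(x)=\tfrac12\|x\|_A^2+\Psi(\zeta/\zeta_*)\,\varphi(x),$$

where the second term is zero for $\zeta\le\zeta_*$. In the coordinates $(\sqrt\varepsilon z,w)$ the matrix $A$ becomes the identity. In these coordinates the Hessian of the second term has horizontal block $\Psi\nabla^2h$, mixed entries $O(\sqrt\varepsilon)$, and remaining entry $O(\varepsilon+\varepsilon|h_{k_0}|)$. By homogeneity, these bounds do not depend on $\zeta_*$. Hence $\nabla^2F-A$ lies between $\pm(C/r)A$ for all small $t$, uniformly in $K$.

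It remains to fit the data at $x_0$. We have $\|x_1\|_A/L\to1/r$, $s_0/L\to u_0-e$, $\lambda_0\to-1/(r_0+1)$, and

$$g_0-Ax_0=-Ax_1,\qquad f_0-\tfrac12\|x_0\|_A^2=\zeta_1^2h_1+x_1^{\mathrm T}As_0+\tfrac12\lambda_0\|s_0\|^2.$$

The term involving $h$ vanishes near $x_0$, and $\varepsilon h_{k_0}\to0$. Therefore $|f_0-F(x_0)|\le CL^2/r$ and $\|g_0-\nabla F(x_0)\|_*\le CL/r$. We obtain $f$ by adding to $F$ a bump of size $L$ at $x_0$. Its support avoids the origin and the other iterates, whose horizontal parts are bounded.

For large $C_1$, the function $f$ satisfies (1.3). It equals $\frac12\|x\|_A^2$ near the origin, so $x^*=0$, $f^*=0$ and $G(x^*)=A$. Since $g_{k+1}^{\mathrm T}s_k=0$ and $f$ is strictly convex, induction shows that Algorithm 3.1 generates $x_0,\dots,x_K$.

For small $t$ we have $f_0\le r^2/\varepsilon$, and (5.14) gives $f_k\ge\rho^{2k}/(4\varepsilon)$. Since $\rho^2=1-\varepsilon\Delta$ and $\Delta\le2r^2$, this proves (5.2). Also $f_{k+2}=(1-\varepsilon\Delta)^2f_k$ for $k\ge k_0$. As $K$ is arbitrary, $N+1\ge1/(2\varepsilon\Delta)$, and hence $N\ge c\eta^2\chi$. Every sufficiently large $\chi$ is of the form $t^{-2P}$ with $t$ small.

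*Part 5. The line search rule.* By construction, $\alpha_k=1$ for even $k\le m$. We claim that every other steplength has limit at most $1/8$.

For $k=1$ and for odd $k>m$, the limit is zero, because $\|g_1\|_*\to\infty$ and $\psi_k\to\infty$. For $k=2j>m$, (5.10) gives the limit $\beta_{j-1}\ell_j\le8/r$. For $3\le k=2j+1\le m$, use $\psi_k\ge D_{k-1}^2/b_{k-3}$ in (5.5). By (5.8), (5.9) and (5.12), the limit is at most $\beta_{j-1}(r_j-1)^2\le1/8$.

The steplengths are eventually periodic. So, for small $t$, each $\alpha_k$ is either $1$ or at most $1/3$. In the second case, expansion about $x_{k+1}$ gives

$$f(x_k+d_k)-f_k\ge\tfrac12\big(4(1-\eta)-(1+\eta)\big)\|s_k\|_A^2>0,$$

so the unit step is not admissible. The exact step satisfies the second condition in (3.2). It also satisfies the first, because

$$f_k-f_{k+1}=\frac{b_k}2\ge\frac{1-\eta}{2(1+\eta)}\,a_k\ge\delta a_k.$$

This completes the proof. $\square$

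Theorem 5.2 covers the parameters $m=5$, $\delta=10^{-4}$, $\sigma=0.1$ used in [8]. It does not conflict with the experiments reported there, which take the identity as basic matrix. Its scope has three limits. The threshold $\chi_0$ is not explicit. The function depends on $K$, with no uniform bound on its third derivatives, so the result concerns the global factor in (1.2) rather than the asymptotic rate on one fixed function. Finally, for $m\ge3$ and $n\ge4$ we have proved only the lower bound, and the worst case may be larger.

When an ill-conditioned basic matrix is used, Remark 4.1 shows how to avoid the slowdown for small $\eta$: the function value correction should be taken along $As_k$ instead of $s_k$.
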